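# FRACTIONAL INTEGRATION OF UNKNOWN ORDER: THE EXACT PRICE OF NOISE IN THE OPERATOR

Claude

*Autonomous unpublished manuscript*

We study the recovery of a non-periodic function of integer Sobolev smoothness $\alpha$ from its fractional integral, observed in white noise of level $\varepsilon$. The order of integration is unknown, in an interval $[b_0,b]\subset(1/2,\infty)$ of length less than $1/2$, and the operator is observed with noise of level $\sigma\to0$. We find the exact asymptotic minimax risk on a Sobolev ball, outside $\alpha$ critical orders of magnitude of $\sigma$. Pinsker's bound is attainable, adaptively for bounded $\alpha$, up to an explicit multiple of $\varepsilon^{2\alpha/(2\alpha+2b+1)}$ and for no larger $\sigma$. Beyond this level the risk is of order $\sigma^2$, and its constant drops at each critical order, because the data reveal the operator near the origin. We also give the minimax rates for signals with a boundary derivative bounded away from zero, even if the operator is not observed. Finally, we disprove a compactness conjecture of Marteau on the matrix of this operator.

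Key words: exact minimax constant, fractional integration, lower bound, noisy operator, statistical inverse problem.

2020 Mathematics Subject Classification: 62G05, 62G20, 26A33.

## 1. Introduction

For $\beta>0$, consider on $L^2(0,1)$ the operator
$$I^\beta f(x)=\int_0^x\frac{(x-t)^{\beta-1}}{\Gamma(\beta)}f(t)\,dt .$$
We want to estimate $f$ from
$$Y=I^\beta f+\varepsilon\xi,\qquad X=I^\beta+\sigma\eta, \tag{1.1}$$
where $\beta\in B=[b_0,b]$ is unknown and $\xi$ is a Gaussian white noise. The noise $\eta$ is independent of $\xi$, and its entries in a pair of orthonormal bases are i.i.d. standard Gaussian. The value $\sigma=\infty$ means that $X$ is not available.

Let $\alpha\ge1$ be an integer. We equip the Sobolev space $H^\alpha(0,1)$ with the norm
$$\|f\|_\alpha^2=\sum_{i<\alpha}f^{(i)}(0)^2+\|f^{(\alpha)}\|^2,$$
and set $W=\{\|f\|_\alpha^2\le Q\}$ and $\overline W=\{\|f^{(\alpha)}\|^2\le Q\}$. The minimax risk on a class $\mathcal F$ is
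$$\mathcal R(\mathcal F)=\inf_{\hat f}\sup_{\beta\in B}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .$$

Inverse problems with a noisy operator were studied by Efromovich and Koltchinskii [5] and Hoffmann and Reiss [8], who obtained rates governed by $\max(\varepsilon,\sigma)$. For noisy eigenvalues, see Cavalier and Hengartner [4] and Johannes and Schwarz [9]. Vareschi [16] gave rates for noisy Laplace convolutions, and the contraction rates of Trabs [15] cover parametric families of operators.

Marteau [11] asked when the exact constant survives the noise in the operator. In the diagonal case, he attained the bound of Pinsker [13] adaptively for $\sigma=O(\varepsilon)$. For nearly diagonal matrices, he matched the best monotone filter when $\sigma$ is smaller than $\varepsilon$ by a logarithmic factor. His example is fractional integration, whose order he suggests treating as unknown. Its non-periodic version, studied for a known order by Cavalier [3], is the only concrete non-diagonal example in [11]. Its treatment there rests on the conjecture that the matrix of $I^\beta$ in a spline basis has the form $D(\mathrm{Id}+V)$, with $D$ diagonal and $V$ compact.

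We determine how far sharp results can go in this example, assuming $1/2<b_0<b<b_0+1/2$. The answer involves the levels
$$h=\varepsilon^{1/(\alpha+b)},\qquad t_j=h^{\alpha-j-1/2}\quad(0\le j<\alpha),\qquad t_\alpha=1. \tag{1.2}$$

- Pinsker's bound is attainable on $W$ exactly up to a level $\sigma_*$, with $\varepsilon\ll\sigma_*\ll t_0$ (Theorem 1).
- For $t_{j-1}\ll\sigma\ll t_j$, the ratio $\mathcal R(W)/\sigma^2$ has a limit, which decreases strictly with $j$ (Theorem 2).
- If $f^{(j)}(0)$ is bounded away from zero, $j<\alpha$, then $Y$ alone gives the same rate as an observation of the operator at level $t_j$. On the unbounded class $\overline W$ used in [11, Section 5], any $\sigma>0$, however small, changes the rate (Theorem 3).
- The conjecture is false for all $\beta>0$ and all integers $\alpha\ge1$, and no other basis suited to the Sobolev ball repairs it (Theorem 4).

The identification of a fractional order from behaviour near the origin is known in deterministic problems; see Hatano *et al.* [7], and Ashurov and Yamamoto [1] for stability estimates. Butucea *et al.* [2] estimate an unknown noise index in deconvolution by another mechanism, a lower bound on the Fourier transform of the signal. To our knowledge, the thresholds and constants above are new. We claim no novelty for $\sigma=0$.

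Section 2 defines the estimators. Section 3 states the main lower bound, and Section 4 derives the minimax results. The conjecture is treated in Section 5. The lemmas are collected in Section 6, and the lower bound is proved in Section 7.

## 2. Construction of the Estimators

**2.1. Linear estimation.** A *smoother* $T$ is a family of functions $k_x\in C_c^\infty(0,1)$, $0<x<1$, acting by $Tf(x)=\langle f,k_x\rangle$. Let $D_-^{\beta'}$ be the right-sided Liouville derivative, that is, the Fourier multiplier $(-iy)^{\beta'}$. The function $D_-^{\beta'}k_x$ vanishes on $[1,\infty)$, and its restriction to $(0,1)$ is mapped to $k_x$ by $(I^{\beta'})^*$; see [14, Sections 5 and 7]. For $\beta'\in B$, define
$$\hat f(T,\beta')(x)=\langle Y,D_-^{\beta'}k_x\rangle .$$

Write $p_i(x)=x^i/i!$ and $a_i=f^{(i)}(0)$, so that $f=\sum_{i<\alpha}a_ip_i+I^\alpha f^{(\alpha)}$. The formula
$$I^\delta f=\sum_{i<\alpha}\frac{a_ix^{i+\delta}}{\Gamma(i+1+\delta)}+I^{\alpha+\delta}f^{(\alpha)} \tag{2.1}$$
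extends $I^\delta\colon H^\alpha\to L^2$ to all $\delta>-1/2$, and $I^{\beta'}I^\delta=I^{\beta'+\delta}$. Hence
$$\hat f(T,\beta')=TI^{\beta-\beta'}f+\varepsilon Z(T,\beta'),\qquad Z(T,\beta')(x)=\langle\xi,D_-^{\beta'}k_x\rangle . \tag{2.2}$$

Fix an integer $\bar\alpha\ge\alpha$ and a function $K_+\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\bar\alpha$. We use two smoothers.

- For $m\ge2$, $P_m$ has $k_x(t)=mK_+(m(t-x))$ if $x\le1/2$, and $k_x(t)=mK_+(m(x-t))$ otherwise.
- For an even $K\in C_c^\infty(\mathbb R)$, $T_{K,n}$ has $k_x(t)=nK(n(t-x))$ if $n^{-1/2}<x<1-n^{-1/2}$, and agrees with $P_{n\log n}$ elsewhere. It is defined when $n>4$ and $\operatorname{supp}K\subset(-\sqrt n,\sqrt n)$.

Lemma 4 provides kernels $K_{\alpha,\tau}$ that approximate Pinsker's kernel as $\tau\to0$.

**2.2. Estimation of the order.** Let $\tilde\beta$ maximize $2\langle X,I^{\beta'}\rangle_{HS}-\|I^{\beta'}\|_{HS}^2$ over $\beta'\in B$, where $HS$ refers to the Hilbert–Schmidt scalar product.

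A second estimator uses only $Y$ near the origin. Define a vector $\bar Y\in\mathbb R^{2\alpha}$ and a $2\alpha\times\alpha$ matrix $M_\beta$ by
$$\bar Y_m=\big\langle Y,h^{-1}(x/h)^m\mathbf 1_{(0,h)}\big\rangle,\qquad (M_\beta)_{mi}=\frac1{(m+\beta+i+1)\Gamma(\beta+i+1)},$$
for $0\le m<2\alpha$ and $0\le i<\alpha$. Let $\bar\beta$ minimize over $\beta'\in B$ the distance from $\bar Y$ to the range of $M_{\beta'}$. We write $|\cdot|$ for the Euclidean norm.

For $1\le j\le\alpha$ and $\sigma\ge t_{j-1}$, we combine the two. Let $\beta^\circ=\tilde\beta$ if $\sigma\log(1/\varepsilon)\le1$, and let $\beta^\circ$ be the midpoint of $B$ otherwise. Set
$$\omega=(t_{j-1}/\sigma)^{1/2},\qquad \mathcal E=\{|\bar Y|\ge\omega h^{\beta^\circ+j-1}\},\qquad \hat\beta_j=\bar\beta\,\mathbf 1_{\mathcal E}+\tilde\beta\,\mathbf 1_{\mathcal E^c}. \tag{2.3}$$

**2.3. Adaptive estimation.** We use noise splitting and linear aggregation, as in Nemirovski [12], together with the rule of Lepski [10]. Let $\nu=\lceil\log(1/\varepsilon)\rceil$ and let $\xi'$ be an auxiliary white noise. The observations
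$$Y_1=Y+\varepsilon\nu^{-1/2}\xi',\qquad Y_2=Y-\varepsilon\nu^{1/2}\xi'$$
are independent. Such randomization can be removed by averaging, since the loss is convex.

Enumerate the kernels $K_{\alpha',1/q}$, $\alpha'\le\bar\alpha$, $q\in\mathbb N$. Let $\Pi$ be the orthogonal projection on the span of the following functions:

- the first $\nu$ elements of a fixed orthonormal basis;
- the estimators $\hat f(T_{K,n},\tilde\beta)$ computed from $Y_1$, whenever defined, where $K$ is one of the first $\nu$ kernels and $n\le\varepsilon^{-2}$ is a power of $1+1/\nu$.

The rank of $\Pi$ is $O(\nu^3)$. For dyadic $m\in[2,\varepsilon^{-2}]$, let $g_m=\Pi\hat f(P_m,\tilde\beta)$, where $\hat f$ is now computed from $Y_2$, and let $\lambda_m=\nu^3\varepsilon m^b$. Put
$$\hat m=\min\{m:\ \|g_m-g_{m'}\|\le4\lambda_{m'}\text{ for all }m'\ge m\}.$$
The estimator $f^\star$ is the projection of $g_{\hat m}$ on the ball of radius $\nu$ in $L^2$. It depends on $\varepsilon$, $B$ and $\bar\alpha$, but not on $\alpha$, $Q$ or $\sigma$.

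## 3. Main Results

**3.1. Notation and assumptions.** Except in Section 5, the following assumption is in force.

**Assumption H.** The integer $\alpha\ge1$, the number $Q>0$ and the interval $B$ are fixed, and $1/2<b_0<b<b_0+1/2$.

The condition $\beta>1/2$ means that $I^\beta$ is Hilbert–Schmidt. The bound on the length of $B$ excludes in particular the ambiguity $I^\beta p_1=I^{\beta+1}p_0$. Limits are taken as $\varepsilon\to0$, with $\sigma=\sigma(\varepsilon)$. The letters $c,C$ denote positive constants independent of $\varepsilon,\sigma,\beta,f$.

Pinsker's bound for the order $b$ is
$$r_\varepsilon=\min_{n>0}\big\{Qn^{-2\alpha}+v\varepsilon^2n^{2b+1}\big\},\qquad v=\frac1\pi\int_0^1y^{2b}(1-y^\alpha)^2dy .$$
The minimizer $n_*$ satisfies
$$2\alpha Q=(2b+1)v\varepsilon^2n_*^{2\alpha+2b+1},\qquad Qn_*^{-2\alpha}=\gamma r_\varepsilon,\qquad \gamma=\frac{2b+1}{2\alpha+2b+1}. \tag{3.1}$$
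Thus $r_\varepsilon\asymp\varepsilon^{4\alpha/(2\alpha+2b+1)}=o(t_0^2)$.

Let $\Psi=\Gamma'/\Gamma$. The Fisher information of $X$ is $J(\beta)/\sigma^2$, where
$$J(\beta)=\|\partial_\beta I^\beta\|_{HS}^2=\int_0^1(1-x)\frac{x^{2\beta-2}}{\Gamma(\beta)^2}(\log x-\Psi(\beta))^2dx .$$
We write $J=J(b)$. An error in the order acts on the signal through $L=\partial_\delta I^\delta|_{\delta=0}$. By (2.1),
$$Lf=\sum_{i<\alpha}a_i\ell_i+\ell_{\alpha-1}*f^{(\alpha)},\qquad \ell_i(x)=p_i(x)(\log x-\Psi(i+1)). \tag{3.2}$$
For $0\le j\le\alpha$, define
$$F_j=\{f\in H^\alpha:\ f^{(i)}(0)=0\text{ for }i<j\},\qquad \Lambda_j=\max_{f\in F_j,\ \|f\|_\alpha=1}\|Lf\|^2 .$$
Lemma 1 shows that $\Lambda_0>\Lambda_1>\dots>\Lambda_\alpha>0$. Finally, set
$$n_j=\min\big\{n_*,\,(\Lambda_j\sigma^2/J)^{-1/(2\alpha)}\big\},\qquad \rho_j=Qn_j^{-2\alpha}+v\varepsilon^2n_j^{2b+1}. \tag{3.3}$$

**3.2. The lower bound.**

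**Proposition 1.** *Let $0\le j\le\alpha$ and $0\le\sigma=o(t_j)$. Then*
$$\mathcal R(W\cap F_j)\ge(1+o(1))\rho_j .$$

The proof is in Section 7. The least favourable signal divides the radius $Q$ between two parts. One oscillates and is hidden by $\xi$. The other has a fixed shape and amplifies the uncertainty on $\beta$. The bound also holds for any class of operators containing $\{I^\beta:\beta\in B\}$.

## 4. Minimax Risk and Adaptation

**4.1. The range of Pinsker's bound.** Define
$$\sigma_*^2=\frac{\gamma J}{Q\Lambda_0}\,r_\varepsilon,\qquad \Phi(u)=\begin{cases}1,&0\le u\le1,\\ \gamma u+(1-\gamma)u^{-\gamma/(1-\gamma)},&u>1.\end{cases}$$

**Theorem 1.** *If $\alpha\le\bar\alpha$ and $\sigma=o(t_0)$, then*
$$\mathcal R(W)\sim\sup_{\beta\in B}\sup_{f\in W}\mathbb E\|f^\star-f\|^2\sim r_\varepsilon\,\Phi(\sigma^2/\sigma_*^2).$$
*For an arbitrary $\sigma(\varepsilon)$, one has $\mathcal R(W)\sim r_\varepsilon$ if and only if $\limsup\sigma/\sigma_*\le1$.*

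*Proof.* By (3.1), $\rho_0=r_\varepsilon\Phi(\sigma^2/\sigma_*^2)$, so Proposition 1 gives the lower bound. The last assertion follows from the first, since $\mathcal R(W)$ is non-decreasing in $\sigma$ and $\Phi(u)>1$ for $u>1$.

For the upper bound, put $\delta=\beta-\tilde\beta$ and $g=I^\delta f$. Given $(X,Y_1)$, the noise in $g_m$ is a centered Gaussian vector of dimension $O(\nu^3)$. Its covariance is at most $C\nu\varepsilon^2m^{2b}\,\mathrm{Id}$, by Lemma 4(i). Outside an event of probability $O(\varepsilon^4)$, its norm is therefore at most $\lambda_m$ for all $m$. This event contributes $o(r_\varepsilon)$ to the risk, and we work on its complement.

By Lemmas 1(i) and 4(i), there is a deterministic sequence $e_m\downarrow0$ such that
$$\|g_m-\Pi g\|\le d_m+\lambda_m,\qquad d_m=Cm^{-\alpha}+e_m|\delta| .$$
Let $m^\circ$ be the first $m$ with $d_m\le\lambda_m$. It exists because the largest $\lambda_m$ tends to infinity. Then $\hat m\le m^\circ$ and $\|g_{\hat m}-\Pi g\|\le6\lambda_{m^\circ}$. By monotonicity, $\lambda_{m^\circ}\le2^b(d_m+\lambda_m)$ for every $m$. Taking $m\asymp1/h$ gives
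$$\|g_{\hat m}-\Pi f\|\le|\delta|\,\|Lf\|+C\delta^2+o(1)|\delta|+C\nu^3h^\alpha . \tag{4.1}$$
Note that $\nu^6h^{2\alpha}=o(r_\varepsilon)$.

Fix $\tau=1/q$. For small $\varepsilon$, the range of $\Pi$ contains $\hat f(T,\tilde\beta)$, where $T=T_{K,n}$, $K=K_{\alpha,\tau}$ and $n_0\le n\le(1+1/\nu)n_0$. By Lemma 1(i), $\|(\mathrm{Id}-\Pi)T(g-f)\|=o(1)|\delta|$. Hence (2.2) yields
$$\|f-\Pi f\|\le\big\|Tf-f+\varepsilon\sqrt{1+1/\nu}\,Z\big\|+o(1)|\delta|, \tag{4.2}$$
where $Z$ is centered given $X$.

Add the squares of (4.1) and (4.2). Since $\sigma^2+r_\varepsilon=O(\rho_0)$, Lemmas 2 and 4(ii) give, uniformly on $B\times W$,
$$\mathbb E\|f^\star-f\|^2\le\|Tf-f\|^2+\frac{\sigma^2}J\|Lf\|^2+(1+\tau)v\varepsilon^2n_0^{2b+1}+o(\rho_0). \tag{4.3}$$

The first two terms cannot both be maximal. Consider the operators $T_1=n^\alpha(T-\mathrm{Id})$ and $T_2=\Lambda_0^{-1/2}L$ from $H^\alpha$ to $L^2$. We have $\|T_1\|\le1+\tau$ and $\|T_2\|=1$. Since $T_1\to0$ strongly and $T_2$ is compact, $\|T_1T_2^*\|\to0$. The block matrix $(T_iT_k^*)_{i,k\le2}$ thus has norm at most $(1+\tau)^2+o(1)$, that is,
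$$\|T_1f\|^2+\|T_2f\|^2\le\big((1+\tau)^2+o(1)\big)\|f\|_\alpha^2 .$$
As $\Lambda_0\sigma^2/J\le n_0^{-2\alpha}$, the right-hand side of (4.3) is at most $((1+\tau)^2+o(1))\rho_0$. Let $q\to\infty$. □

**4.2. Large noise in the operator.**

**Theorem 2.** *Let $1\le j\le\alpha$. If $t_{j-1}=o(\sigma)$ and $\sigma=o(t_j)$, then*
$$\mathcal R(W)\sim\frac{Q\Lambda_j}{J}\,\sigma^2 .$$

By Theorem 1, the same formula holds with $j=0$ when $\sigma_*\ll\sigma\ll t_0$.

*Proof.* Here $r_\varepsilon=o(\sigma^2)$, so $\rho_j\sim Q\Lambda_j\sigma^2/J$ and Proposition 1 gives the lower bound.

For the upper bound, apply Lemma 4(iii) to $\hat\beta_j$, and use Lemma 3(ii), in which $\omega'\to0$. On $\mathcal E$ we have $|\delta|\le\omega'\sigma U$, where $U$ has bounded moments, so this event contributes $o(\sigma^2)$. On $\mathcal E^c$ we have $\delta=\beta-\tilde\beta$. Since $f-\sum_{i<j}a_ip_i\in W\cap F_j$, on this event
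$$\|Lf\|\le\sqrt{Q\Lambda_j}+C\omega'U .$$
Lemma 2 completes the proof. □

**4.3. Blind estimation and the unbounded class.**

**Theorem 3.** (i) *Let $0\le j<\alpha$ and $0<\kappa<\sqrt Q$. Uniformly in $\sigma\in[0,\infty]$,*
$$\mathcal R\big(\{f\in W:|f^{(j)}(0)|\ge\kappa\}\big)\asymp r_\varepsilon+\min\Big\{\sigma^2,\ \varepsilon^{\frac{2\alpha-2j-1}{\alpha+b}}\Big\}.$$

(ii) *If $\sigma=0$, then $\mathcal R(\overline W)\sim r_\varepsilon$. If $0<\sigma\to0$, then*
$$\mathcal R(\overline W)\asymp\sigma^2+\varepsilon^{1/(\alpha+b)} .$$

*Proof.* (i) The minimum equals $\min(\sigma,t_j)^2$. For the upper bound, apply Lemma 4(iii) to $\tilde\beta$ if $\sigma\le t_j$, and to $\bar\beta$ otherwise. In the second case, Lemma 3(i) gives $|\bar\beta-\beta|\le t_jU/\kappa$.

For the lower bound, first reveal $\beta$, subtract $\kappa I^\beta p_j$ from $Y$, and apply Proposition 1 on $F_\alpha$ with $\sigma=0$ and $Q-\kappa^2$ in place of $Q$. This gives the term $r_\varepsilon$.

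Next take $f=\kappa'p_j$ with $\kappa<\kappa'<\sqrt Q$, and $\delta=c\min(\sigma,t_j)$ with $c$ small. By Lemma 5, the pairs $(b,f)$ and $(b-\delta,G_\delta f)$ both belong to the model. Their Kullback divergence is
$$\frac{\|I^{b-\delta}G_\delta f-I^bf\|^2}{2\varepsilon^2}+\frac{\|I^{b-\delta}-I^b\|_{HS}^2}{2\sigma^2}=O(1), \tag{4.4}$$
while $\|G_\delta f-f\|\sim\kappa'\delta\|\ell_j\|$. The two-point bound gives the second term.

(ii) For $\sigma=0$, use Lemma 4(ii) with $n=n_*$, and Proposition 1. Now let $\sigma>0$, and recall that $t_{\alpha-1}=\sqrt h$.

For the upper bound, we may add noise to $X$ and assume $\sigma\ge\sqrt h$. With $\delta=\beta-\hat\beta_\alpha$, Lemmas 2 and 3 give $|\delta|\,\|f\|_\alpha\le(\sigma+\sqrt h)U$. Indeed, on $\mathcal E$ we have $|\delta|\le\sigma U$ and $|\delta a_i|\le t_0h^{-i}U\le\sqrt h\,U$. On $\mathcal E^c$ we have $|\delta|\le\sigma U$ and $|a_i|\le U$. Now apply Lemma 4(iii).

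The lower bound $c\sigma^2$ follows from Proposition 1 with $j=\alpha$. Finally, take $\delta=\min(\sigma,\sqrt h)$ and $f=c\sqrt h\,\delta^{-1}p_{\alpha-1}$, with $c$ small. By Lemma 5, both $f$ and $G_\delta f$ lie in $\overline W$, (4.4) holds, and $\|G_\delta f-f\|\asymp\sqrt h$. □

**4.4. Conclusion.** Take, for instance, $\alpha=2$ and $b=1$. Pinsker's bound is of order $\varepsilon^{8/7}$ and survives up to $\sigma_*\asymp\varepsilon^{4/7}$. The constant in front of $\sigma^2$ drops at $\varepsilon^{1/2}$ and at $\varepsilon^{1/6}$. Without $X$, signals with $|f(0)|\ge\kappa$ are estimated with risk of order $\varepsilon$.

These drops and blind rates come from the boundary. For periodic fractional integration $d^{-\beta}$, the pairs $(b,f)$ and $(b-\delta,d^{-\delta}f)$ have equally smooth signals and give the same law of $Y$.

Our upper bounds use the parametric form of the operator, and those of Theorems 2 and 3 use $\alpha$ and $Q$. When $\sigma\asymp t_j$, $j<\alpha$, the proofs only place the limit points of $J\mathcal R(W)/(Q\sigma^2)$ in $[\Lambda_{j+1},\Lambda_j]$.

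## 5. The Example of the Spline Basis

The minimax theorems of [11] need a basis $(\phi_k)$ in which the Sobolev ball lies in an ellipsoid with weights $k^\alpha$:
$$\sum_kk^{2\alpha}\langle f,\phi_k\rangle^2\le C\|f\|_\alpha^2,\qquad f\in H^\alpha . \tag{5.1}$$
The spline basis, which diagonalizes the form $\|f^{(\alpha)}\|^2$ on $H^\alpha$, has this property.

**Theorem 4.** *Let $\beta>0$ and let $\alpha\ge1$ be an integer. Let $(\phi_k)$ and $(\psi_k)$ be orthonormal bases of $L^2(0,1)$, the first satisfying (5.1). Then the matrix $(\langle I^\beta\phi_l,\psi_k\rangle)_{k,l}$ is not of the form $D(\mathrm{Id}+V)$, with $V$ compact, $D=\operatorname{diag}(d_k)$ and $|d_k|\asymp k^{-p}$ for some $p>0$.*

*Proof.* Suppose that $A=I^\beta$ has such a matrix. The operator $S=\mathrm{Id}+V$ is injective, hence invertible. The singular values of $I^\beta$ are of order $k^{-\beta}$ (Vu Kim Tuan and Gorenflo [17]), so $p=\beta$. We obtain a contradiction by rescaling at the endpoint $1$.

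*Step 1.* In the basis $(\phi_k)$, put $R_t=t(t+A^*A)^{-1}$ and $R_t'=t(t+D^2)^{-1}$. With the compact operator $V'=(SS^*)^{-1}-\mathrm{Id}$,
$$R_t=S^{-1}(\mathrm{Id}+R_t'V')^{-1}R_t'(S^*)^{-1}.$$
As $t\to0$, the self-adjoint contractions $R_t'$ tend strongly to zero. Their products with a compact operator, on either side, thus tend to zero in norm. Therefore
$$\|R_t-R_t'\|\to0. \tag{5.2}$$

*Step 2.* Let $f_N(x)=\sqrt{2N}e^{-N(1-x)}$, and let $\mu_N$ be the spectral measure of $(N^{2\beta}A^*A)^{-1}$ at $f_N$. For $z>0$ and $t=zN^{-2\beta}$,
$$\int\frac{d\mu_N(\lambda)}{1+z\lambda}=\max_w\big\{2\langle f_N,A^*w\rangle-\|A^*w\|^2-t\|w\|^2\big\}.$$
After the change of variable $x\mapsto N(1-x)$, this is the maximum of
$$\int_0^N\big(2\sqrt2\,e^{-x}u-u^2-zw^2\big)\,dx\qquad\text{subject to }u=I^\beta w .$$
It converges to the supremum $F(z)$ of the same problem over $u,w\in L^2(0,\infty)$. One inequality follows by restricting an admissible pair to $(0,N)$. For the other, extend the maximizers by zero. They are bounded in $L^2$, their weak limit points satisfy the constraint, and the functional is weakly upper semicontinuous.

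The half-line problem is a classical Szegő extremal problem. Let $m$ be the outer function in the right half-plane with $|m(iy)|^2=1+z|y|^{2\beta}$ and $m(1)>0$. Let $\tilde u$ be the Laplace transform of $u$. Since $m(s)/(1+s)^\beta$ and its inverse are bounded, $u$ is admissible exactly when $m\tilde u$ is in the Hardy space, and then $\|u\|^2+z\|w\|^2=\|m\tilde u\|^2$. Evaluation at $1$ has norm $2^{-1/2}$ on that space. Hence $F(z)=m(1)^{-2}$, and Poisson's formula gives
$$-\log F(z)=\frac1\pi\int_{\mathbb R}\frac{\log(1+z|y|^{2\beta})}{1+y^2}\,dy. \tag{5.3}$$
As $F(0+)=1$, the measures $\mu_N$ converge weakly to a probability measure $\mu$ with $\int(1+z\lambda)^{-1}d\mu=F(z)$.

*Step 3.* Fix an integer $q\ge\alpha/\beta$. The eigenvalues of $(R_t')^q$ are at most $Cz^{\alpha/\beta}N^{-2\alpha}k^{2\alpha}$, and $\|f_N\|_\alpha\le CN^\alpha$. By (5.1) and (5.2),
$$\int\Big(\frac{z\lambda}{1+z\lambda}\Big)^qd\mu(\lambda)=\lim_N\langle R_t^qf_N,f_N\rangle\le Cz^{\alpha/\beta}.$$
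So $\mu$ has finite moments of all orders less than $1/\beta$.

Put $s=1/(2\beta)$ and $k=\lceil s\rceil-1$. Let $\varphi(z)=z^s$ if $s\notin\mathbb N$, and $\varphi(z)=z^s\log(1/z)$ otherwise. Expanding $(1+z\lambda)^{-1}$ to order $k$ leaves a remainder of modulus at most $(z\lambda)^{s'}$, for any $s'\in[k,k+1]$. Take $s'$ slightly larger than $s$ in the first case, and $s'=s$ in the second. It follows that, as $z\to0$, $F$ is a polynomial of degree at most $k$ plus $o(\varphi(z))$. The same is then true of $-\log F$.

On the other hand, $\log(1+x)$ differs from its Taylor polynomial of degree $k$ by $(-1)^k\int_0^xu^k(1+u)^{-1}du$. The corresponding remainder in (5.3) is $o(z^k)$ by dominated convergence, so the two polynomials coincide. But this remainder has modulus at least
$$cz^{k+1}\int_1^{z^{-s}}y^{2\beta(k+1)-2}dy\asymp\varphi(z),$$
a contradiction. □

## 6. Technical Lemmas

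Below, $U$ denotes a non-negative random variable that may change from line to line. Each of its moments is bounded uniformly in $\varepsilon$, $\sigma$, $\beta\in B$ and $f\in\overline W$.

**Lemma 1.** (i) *The operator $L\colon H^\alpha\to L^2$ is compact. For $|\delta|\le b-b_0$,*
$$\|I^\delta f-f-\delta Lf\|\le C\delta^2\|f\|_\alpha,$$
*and the functions $(I^\delta f-f)/\delta$, for such $\delta\neq0$ and $f\in W$, form a relatively compact subset of $L^2$.*

(ii) *For $\delta\ge0$, $I^\delta$ is a contraction of $L^2(0,1)$. Moreover, $J(\beta)\ge J$ on $B$.*

(iii) $\Lambda_0>\Lambda_1>\dots>\Lambda_\alpha>0$.

*Proof.* By (2.1), $\delta\mapsto I^\delta$ is a smooth map from $(-1/2,\infty)$ into the Hilbert–Schmidt operators from $H^\alpha$ to $L^2$. This gives (i).

Let $\|u\|=1$ and extend $u$ by zero. Its Fourier transform satisfies $|\hat u|\le1$ and $\int|\hat u|^2=2\pi$. For $0<\delta<1/2$,
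$$\|I^\delta u\|^2\le\frac1{2\pi}\int|y|^{-2\delta}|\hat u|^2dy\le\frac1\pi\int_0^\pi y^{-2\delta}dy=\frac{\pi^{-2\delta}}{1-2\delta}.$$
Since $\log\pi>1$, this is at most $1$ for small $\delta$. The semigroup property extends the bound to all $\delta$, and $(\partial_\beta I^\beta)|_{\beta=b}=I^{b-\beta}\partial_\beta I^\beta$ completes (ii).

For (iii), integration gives
$$\|\ell_i\|^2=\frac{u_i^2+(2i+1)^{-2}}{(2i+1)(i!)^2},\qquad u_i=\Psi(i+1)+\frac1{2i+1}.$$
In particular, $\|\ell_0\|^2>1$ and $\|\ell_1\|^2<1/3$. For $i\ge1$ we have $3/4\le u_i\le u_{i+1}\le u_i+1/2$, so $\|\ell_{i+1}\|^2/\|\ell_i\|^2\le\frac{25}9\cdot\frac3{20}$. All these ratios are thus below $1/2$. Bounding the operator norm in (3.2) by the Hilbert–Schmidt norm, we get for $j<\alpha$
$$0<\Lambda_{j+1}\le\sum_{j<i<\alpha}\|\ell_i\|^2+\int_0^1(1-x)\ell_{\alpha-1}^2\,dx<\|\ell_j\|^2\le\Lambda_j.\qquad\square$$

**Lemma 2.** *One has $|\tilde\beta-\beta|\le C\sigma U_0$, where $U_0$ depends only on $\eta$ and has Gaussian tails. As $\sigma\to0$, uniformly on $B$,*
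$$\mathbb E(\tilde\beta-\beta)^2\le(1+o(1))\sigma^2/J .$$

*Proof.* The curve $A_\beta=I^\beta$ is smooth and injective in the Hilbert–Schmidt space, with non-zero derivative. Hence $\|A_\beta-A_{\beta'}\|_{HS}\ge c|\beta-\beta'|$ on $B$. Let $U_0=\sup_B(|\langle\eta,\dot A\rangle|+|\langle\eta,\ddot A\rangle|)$ and $d=\tilde\beta-\beta$. Comparing the criterion at $\tilde\beta$ and at $\beta$ gives $c^2d^2\le2\sigma|d|U_0$.

The first-order condition on the interval $B$ reads $d\,\langle A_\beta-A_{\tilde\beta}+\sigma\eta,\dot A_{\tilde\beta}\rangle\ge0$. Expanding at $\beta$, we obtain
$$J(\beta)|d|\le\sigma|\langle\eta,\dot A_\beta\rangle|+C\sigma^2U_0^2 .$$
The variable $\langle\eta,\dot A_\beta\rangle$ has variance $J(\beta)$, and $J(\beta)\ge J$. □

**Lemma 3.** *Let $f\in\overline W$ and $a^h=(a_ih^i)_{i<\alpha}$.*

(i) $|\bar\beta-\beta|\,\max(|a^h|,\,h^{-\beta}|\bar Y|)\le t_0U$.

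(ii) *Let $1\le j\le\alpha$ and $t_{j-1}\le\sigma\to0$. There is a bounded deterministic $\omega'$, tending to zero if $t_{j-1}=o(\sigma)$, such that*
$$|\bar\beta-\beta|\le\omega'\sigma U\ \text{ on }\mathcal E,\qquad \max_{i<j}|a_i|\le\omega'U\ \text{ on }\mathcal E^c .$$

*Proof.* We have $|I^{\alpha+\beta}f^{(\alpha)}(x)|\le Cx^{\alpha+\beta-1/2}$ and $\varepsilon h^{-1/2}=h^bt_0\le h^\beta t_0$. Thus
$$|h^{-\beta}\bar Y-M_\beta a^h|\le t_0U. \tag{6.1}$$
We claim that, for $\beta,\beta'\in B$ and $u,u'\in\mathbb R^\alpha$,
$$|M_\beta u|\asymp|u|,\qquad |M_\beta u-M_{\beta'}u'|\ge c|\beta-\beta'|\,|u|. \tag{6.2}$$
Consider the $2\alpha$ vectors with coordinates
$$\frac1{m+\beta'+i+1},\qquad \frac1{(m+\beta+i+1)(m+\beta'+i+1)},\qquad i<\alpha .$$
A linear combination of them is a rational function of $m$ whose numerator has degree less than $2\alpha$. If it vanishes at $m=0,\dots,2\alpha-1$, it vanishes identically. The poles belonging to different $i$ are distinct, so all its coefficients are zero. These vectors therefore form a basis, uniformly on the compact set $B^2$. The coordinates of $M_\beta u-M_{\beta'}u'$ on the second group are $(\beta'-\beta)u_i/\Gamma(\beta+i+1)$, which proves (6.2).

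By (6.1) and the definition of $\bar\beta$, some $u'$ satisfies $|M_\beta a^h-M_{\bar\beta}u'|\le2t_0U$. Then (6.2) and (6.1) give (i).

For (ii), put $H=h^{-|\beta^\circ-\beta|}\ge1$. If $\sigma\log(1/\varepsilon)\le1$, then $H\le e^{CU_0}$ by Lemma 2. Otherwise,
$$\omega H\le h^{1/4-(b-b_0)/2}\log^{1/2}(1/\varepsilon)\to0 .$$
In both cases $\omega H\le\omega'U$, with $\omega'$ as required.

On $\mathcal E$ we have $h^{-\beta}|\bar Y|\ge\omega h^{j-1}/H$, so (i) gives $|\bar\beta-\beta|\le t_{j-1}HU/\omega=\omega H\sigma U$. On $\mathcal E^c$, (6.1) and (6.2) give $|a^h|\le C\omega Hh^{j-1}+t_0U$. Divide by $h^{j-1}$ and use $t_{j-1}=\omega^2\sigma\le\omega$. □

**Lemma 4.** (i) *The operators $P_m$ are uniformly bounded on $L^2$ and tend strongly to the identity. For $\beta'\in B$,*
$$\|P_mf-f\|\le Cm^{-\alpha}\|f^{(\alpha)}\|,\qquad \operatorname{Var}\langle Z(P_m,\beta'),u\rangle\le Cm^{2b}\|u\|^2 .$$

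(ii) *For each $\tau>0$ there is a kernel $K=K_{\alpha,\tau}$ with the following properties. The operators $T=T_{K,n}$ are uniformly bounded on $L^2$ and tend strongly to the identity, and $n^\alpha(Tf-f)\to0$ for each $f\in H^\alpha$. For large $n$,*
$$\|Tf-f\|\le(1+\tau)n^{-\alpha}\|f^{(\alpha)}\|,$$
$$\sup_{\beta'\in B}\mathbb E\|Z(T,\beta')\|^2\le(1+\tau)vn^{2b+1},\qquad \mathbb E\sup_{\beta'\in B}\|Z(T,\beta')\|^2\le Cn^{2b+1}.$$

(iii) *Take $\tau=1$ and $n=n_*$. For any estimator $\hat\beta$ with values in $B$ and any $f\in\overline W$, with $\delta=\beta-\hat\beta$,*
$$\|\hat f(T,\hat\beta)-f\|\le\Xi+|\delta|\,\|Lf\|+(o(1)|\delta|+C\delta^2)\|f\|_\alpha,\qquad \mathbb E\,\Xi^2\le Cr_\varepsilon,$$
*where $o(1)$ is deterministic and uniform.*

*Proof.* (i) The bounds on $P_m$ follow from Young's inequality and Taylor's formula with integral remainder. Strong convergence follows by density. The function $\int u(x)k_x\,dx$ is a sum of two convolutions, and $|y|^{\beta'}|\hat K_+(y/m)|\le Cm^b$. This bounds the variance.

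(ii) Approximate $(1-|y|^\alpha)_+$ uniformly from above by a smooth even function, bounded by $1$, supported in $[-2,2]$ and equal to $1$ near zero. Then approximate its inverse Fourier transform, in the Schwartz topology, by an even $K\in C_c^\infty$ with the same moments of orders $0,\dots,\alpha$. We can thus arrange that
$$|1-\hat K(y)|\le(1+\tau/2)|y|^\alpha,\qquad 1-\hat K(y)=O(|y|^{\alpha+1}),\qquad \frac1{2\pi}\int|y|^{2b}\hat K^2\le(1+\tau/2)v .$$

Extend $f$ to $\mathbb R$ so that $f^{(\alpha)}=0$ outside $(0,1)$. The function $nK(n\cdot)*f-f$ has compact support. Its Fourier transform is that of $f^{(\alpha)}$ multiplied by $(\hat K(y/n)-1)(iy)^{-\alpha}$. By (i), the bias on the two boundary strips is at most $C(n\log n)^{-\alpha}\|f^{(\alpha)}\|$. Plancherel's identity and dominated convergence give the assertions on the bias. Boundedness and strong convergence follow as in (i).

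Next,
$$\mathbb E\|Z(T,\beta')\|^2\le\frac1{2\pi}\int_0^1\!\!\int|y|^{2\beta'}|\hat k_x(y)|^2dy\,dx .$$
Use $|y|^{2\beta'}\le1+|y|^{2b}$, and note that the strips contribute $O(n^{-1/2}(n\log n)^{2b+1})$. This gives the first bound on $Z$. The same computation gives $\mathbb E\|\partial_{\beta'}Z\|^2\le Cn^{2\beta'+1}\log^2n$. Since $\int_Bn^{\beta'}\log n\,d\beta'\le n^b$, the second bound follows from
$$\sup_B\|Z\|\le\|Z(T,b)\|+\int_B\|\partial_{\beta'}Z\|\,d\beta' .$$

(iii) In (2.2), take $\Xi=\|Tf-f\|+\varepsilon\sup_B\|Z\|$. Use Lemma 1(i), and note that $\|(T-\mathrm{Id})L\|\to0$ because $L$ is compact. □

The pairs $(b,f)$ and $(b-\delta,I^\delta f)$ give the same law of $Y$, but $I^\delta f$ is in general singular at the origin. The next lemma removes the singularity at scale $h$.

**Lemma 5.** *For $0\le\delta\le\min(1/4,b-b_0)$, there is a linear map $G_\delta$ on $H^\alpha$ that preserves each $F_j$ and satisfies $\|G_\delta p_i-p_i\|_\alpha\le C\delta/t_i$ for $i<\alpha$. For $f\in F_j$,*
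$$\|G_\delta f\|_\alpha\le\Big(1+\frac{C\delta}{t_j}\Big)\|f\|_\alpha,\qquad \|I^{b-\delta}G_\delta f-I^bf\|\le\frac{C\varepsilon\delta}{t_j}\|f\|_\alpha,$$
$$\|G_\delta f-f-\delta Lf\|\le C\delta(\delta+\sqrt h)\|f\|_\alpha .$$

*Proof.* Let $G_0=\mathrm{Id}$ and assume $\delta>0$. On $F_\alpha$, set $G_\delta=I^\delta$. By Lemma 1(ii), this is a contraction for $\|\cdot\|_\alpha$.

For $i<\alpha$, let $w(y)=y^i(y^\delta-1)/\delta$, so that
$$I^\delta p_i(x)=\frac{h^\delta}{\Gamma(i+1+\delta)}\big(x^i+\delta h^iw(x/h)\big). \tag{6.3}$$
We have $|w(y)|\le|\log y|$ on $(0,1)$, and $|w^{(\alpha)}(y)|\le Cy^{i+\delta-\alpha}\le Cy^{-3/4}$ on $(1,\infty)$.

Fix an integer $q>b$. Multiply $w$ by a fixed smooth cutoff, equal to $0$ near zero and to $1$ on $[1,\infty)$. Then add a combination of $q$ fixed functions of $C_c^\infty(0,1)$ to restore the moments of orders less than $q$ on $(0,1)$. The resulting function $\tilde w$ vanishes near zero, and $\tilde w^{(\alpha)}$ and $\tilde w-w$ are bounded in $L^2(0,\infty)$ uniformly in $\delta$. By the moment conditions,
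$$|I^{b-\delta}(\tilde w-w)(y)|\le Cy^{b-1-q},\qquad y\ge2 .$$
Hence $I^{b-\delta}(\tilde w-w)$ is also bounded in $L^2(0,\infty)$.

Define $G_\delta p_i$ by replacing $w$ with $\tilde w$ in (6.3). Near zero it is a multiple of $p_i$, with factor $1+O(\delta\log(1/h))$. By scaling,
$$\|(G_\delta p_i)^{(\alpha)}\|\le C\delta h^{i+1/2-\alpha}=C\delta/t_i,\qquad \|G_\delta p_i-I^\delta p_i\|\le C\delta h^{i+1/2},$$
$$\|I^{b-\delta}(G_\delta p_i-I^\delta p_i)\|\le C\delta h^{i+b+1/2}=C\varepsilon\delta/t_i .$$
Extend by linearity, and use $t_j\le t_i\le\sqrt h$ for $j\le i<\alpha$, together with Lemma 1(i). □

## 7. Proof of Proposition 1

Write $n=n_j$ and $\rho=\rho_j$, and note that $n\to\infty$. Set
$$Q_1=Q(n/n_*)^{2\alpha+2b+1},\qquad Q_0=Q-Q_1 .$$
By (3.1) and a direct integration,
$$Q_1=\frac{\varepsilon^2n^{2\alpha+2b+1}}\pi\int_0^1y^{2b+\alpha}(1-y^\alpha)\,dy .$$
Either $Q_0=0$ or $n^{-2\alpha}=\Lambda_j\sigma^2/J$. In both cases,
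$$\rho=\frac{Q_0\Lambda_j\sigma^2}J+\frac{\varepsilon^2n^{2b+1}}\pi\int_0^1y^{2b}(1-y^\alpha)\,dy. \tag{7.1}$$
Fix $l,\tau\in(0,1)$ and $N>0$. Constants may now depend on them.

**7.1. The prior.** Choose $\chi\in C_c^\infty(0,1)$ with $\sum_{m\in\mathbb Z}\chi^2(x+ml)=1$. Let $e_k$, $k\ge1$, be the sines and cosines of period $l$, normalized in $L^2(0,l)$, with frequencies $y_k=2\pi\lceil k/2\rceil/l$. The functions $u_k=\chi e_k$ are orthonormal in $L^2(0,1)$, and so are the functions $\chi e_k^{(\alpha)}/y_k^\alpha$. Let
$$f_1=\sum_{\tau n\le y_k<n}\theta_ku_k,\qquad \theta_k\sim\mathcal N(0,s_k^2)\ \text{independent},\qquad s_k^2=\varepsilon^2y_k^{2b}\big((n/y_k)^\alpha-1\big).$$
Then $f_1\in F_\alpha$ and $\mathbb E\|f_1\|^4=O(\rho^2)$. Choose $f_0\in F_j$ with $\|f_0\|_\alpha^2=lQ_0$ and $\|Lf_0\|^2=lQ_0\Lambda_j$.

The numbers $y_k^{2\alpha}s_k^2$ are $O(1/n)$, and their sum is at most $lQ_1+o(1)$. By Leibniz's rule, $f_1^{(\alpha)}$ differs from $\sum\theta_k\chi e_k^{(\alpha)}$ by a term of mean square norm $O(n^{-2})$. The squared norm of this sum, and its scalar product with $f_0^{(\alpha)}$, both have variance $O(1/n)$. Hence $\|f_0+f_1\|_\alpha^2\le lQ+o_P(1)$, and the event
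$$\Omega=\{\|f_0+f_1\|_\alpha^2\le(1+l)Q/2\}$$
has probability tending to one.

Independently, draw $\delta$ with density $\frac2{N\sigma}\sin^2\frac{\pi\delta}{N\sigma}$ on $[0,N\sigma]$. If $\sigma=0$, take $\delta=0$. Our prior is the law of
$$(\beta,f)=\big(b-\delta,\ G_\delta(f_0+f_1)\big)$$
given $\Omega$. By Lemma 5 and $\sigma=o(t_j)$, it is supported in $B\times(W\cap F_j)$ for small $\varepsilon$.

On $\Omega$, $f_1$ is bounded in $H^\alpha$, and $\|f_1\|\to0$ in probability. As $L$ is compact, $\|Lf_1\|\to0$ in probability as well. Since $\sigma^2=O(\rho)$, Lemma 5 shows that, under the prior,
$$\mathbb E\|f-f_0-\Delta\|^2=o(\rho),\qquad \Delta=f_1+\delta Lf_0. \tag{7.2}$$

**7.2. Bound of the risk in a reference experiment.** Do not condition on $\Omega$, and observe
$$Y=I^b(f_0+f_1)+\varepsilon\xi,\qquad X=I^{b-\delta}+\sigma\eta .$$
The pairs $(f_1,Y)$ and $(\delta,X)$ are now independent. The Bayes risk for $\Delta$ is therefore
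$$\mathcal B=\sum_k\mathbb E\operatorname{Var}(\theta_k\mid Y)+lQ_0\Lambda_j\,\mathbb E\operatorname{Var}(\delta\mid X).$$

The van Trees inequality [6] bounds a scalar Bayes risk from below by the inverse of the sum of the mean Fisher information and the information of the prior. It gives
$$\mathbb E\operatorname{Var}(\delta\mid X)\ge\frac{\sigma^2}{J+4\pi^2/N^2+o(1)}. \tag{7.3}$$

Revealing all the coefficients except $\theta_k$ gives
$$\mathbb E\operatorname{Var}(\theta_k\mid Y)\ge\big(s_k^{-2}+\varepsilon^{-2}\|I^bu_k\|^2\big)^{-1}.$$
We claim that $\|I^bu_k\|\sim y_k^{-b}$. Let $\zeta$ be the Fourier transform of $e^{-x}\chi(x)$. The function $e^{-x}I^b(\chi e^{iy\cdot})(x)$ on the half-line has Fourier transform $z\mapsto(1+iz)^{-b}\zeta(z-y)$. Since $\zeta$ is a Schwartz function, dominated convergence yields
$$\big\|y^bI^b(\chi e^{iy\cdot})-e^{-i\pi b/2}\chi e^{iy\cdot}\big\|\to0\qquad\text{as }y\to\infty .$$
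Taking real and imaginary parts proves the claim. A Riemann sum then gives
$$\sum_k\mathbb E\operatorname{Var}(\theta_k\mid Y)\ge(1+o(1))\frac{l\varepsilon^2n^{2b+1}}\pi\int_\tau^1y^{2b}(1-y^\alpha)\,dy. \tag{7.4}$$

**7.3. Final bound.** Compare the laws of $(\delta,f_1,X,Y)$ under the prior and in the reference experiment. By Lemma 5, on $\Omega$ the two means of $Y$ differ by $O(\varepsilon\sigma/t_j)$. The total variation distance is thus at most
$$P(\Omega^c)+O(\sigma/t_j)=o(1).$$

Under both laws, $\mathbb E\|\Delta\|^4=O(\rho^2)$. Replacing $\Delta$ by $\Delta\mathbf 1\{\|\Delta\|\le z\sqrt\rho\}$ changes the square root of either Bayes risk by at most $C\sqrt\rho/z$. For this truncated target, the Bayes estimators have loss at most $4z^2\rho$, so the two Bayes risks differ by $o(\rho)$. As $z$ is arbitrary, the Bayes risks for $\Delta$ also differ by $o(\rho)$. With (7.2), we obtain
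$$\mathcal R(W\cap F_j)\ge\mathcal B-o(\rho).$$
Insert (7.3) and (7.4), and compare with (7.1) term by term. Letting $\varepsilon\to0$, and then $l\to1$, $\tau\to0$ and $N\to\infty$, gives $\liminf\mathcal R(W\cap F_j)/\rho\ge1$. □
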